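# For Strongly Convex Objectives, Robinson's Method Converges Globally on Ball Constraints but Can Cycle on Nearly Spherical Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-phase methods minimize penalty functions until Robinson's linearly constrained method can take over. We study the need for the first phase on convex programs with a strongly convex objective and a strictly feasible point.

If the nonlinear constraints are convex quadratics with proportional Hessians, Robinson's method converges from every starting point with nonnegative multipliers. With one such constraint and an infeasible penalty minimizer as starting point, the primal steps obey an explicit bound $\alpha 2^{-j}$ in the seminorm of the constraint. The ratio 1/2 in this bound cannot be lowered.

The hypothesis on the Hessians cannot be relaxed by any fixed tolerance. For every $\varepsilon>0$ we construct smooth problems whose constraint Hessians are everywhere within $\varepsilon$ of $2I$, and on which the method has a stable cycle. One has two variables and a single constraint; another has only quadratic constraints. We also give a cycle of length four for a planar projection problem with integer data.

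AMS Subject Classifications: 90C30, 90C25, 65K05

Key Words: linearly constrained Lagrangian methods, penalty methods, global convergence, cycling

## SIGNIFICANCE AND EXPLANATION

A fast local optimization method is usually guarded by a slower one, which supplies a new starting point whenever the fast method seems to be failing. We show that Robinson's method needs no such guard when a strongly convex function is minimized over balls whose interiors intersect. If the balls are deformed, however slightly, the guard can become necessary.

## 1) INTRODUCTION, GENERAL DESCRIPTION OF THE RESULTS

Robinson's method [8] minimizes a Lagrangian subject to linearized constraints. It converges R-quadratically near a regular solution. Rosen [9] starts it from the minimizer of a penalty function with a fixed parameter.

Best, Bräuninger, Ritter and Robinson [1] point out that this parameter may be too small. Their algorithm requires the $j$-th Robinson step to have length at most $\alpha 2^{-j}$, and it checks the signs of the multipliers and of the linearized constraints. When a test fails, it raises the penalties and starts again. They prove that the number of restarts is finite when the iterates converge to a regular solution. In their experiments no restart occurred at all.

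We ask when "finitely many restarts" can be improved to "none". The objective is strongly convex throughout, and there is a strictly feasible point.

For convex quadratic constraints with proportional Hessians, no restart is needed, and the initial penalty minimization can also be omitted (Theorem 1). For one such constraint, the primal part of the halving test of [1] holds with an explicit $\alpha$ (Theorem 2). The ratio 1/2 is the best possible in that bound (Theorem 3). The proofs rest on a quantity, formed from two successive multipliers and one step, which at least quadruples at each iteration once it is positive.

The hypothesis has two parts: each Hessian is constant, and all are proportional. We show that neither part can be relaxed by a fixed tolerance (Theorems 4 and 5). On these examples the method cycles from every penalty minimizer with small parameters. After the objective is scaled, the algorithm of [1] needs more than any prescribed number of restarts. Section 7 gives a small example with quadratic data.

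The earlier results known to us either are local or change the method. Izmailov and Solodov [5] weaken the local assumptions. Murtagh and Saunders [7] add a penalty term to the subproblems, and Friedlander and Saunders [2] obtain global convergence by also relaxing the linearized constraints.

For a quadratic objective and one ball, Moré and Sorensen [6] apply a safeguarded Newton iteration to a scalar equation. Hager and Park [4] obtain global convergence by placing the Newton iterate in a larger search subspace. Both papers allow nonconvex objectives, which we do not. Uskov [12] studies the attraction of Newton's method for the Lagrange system to critical multipliers.

For quadratic data, Robinson's method is sequential quadratic programming with exact Hessians and unit steps. To our knowledge, Theorems 1 and 2 are new even in that case. Building examples from convex interpolation inequalities is a known technique [3], [11].

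A prime on a vector denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2) FORMULATION OF THE PROBLEM

The problem is

$$\text{PR:}\qquad \min\{f(x)\mid x\in S,\ h_i(x)\le 0,\ i=1,\dots,m\},$$

where the polyhedron $S\subset \mathbb R^n$ contains the linear constraints. Put

$$Lh_i(x;y)=h_i(y)+\nabla h_i(y)'(x-y).$$

For $u\ge0$, Robinson's subproblem $LPH(y,u)$ is

$$\min\Big\{f(x)+\sum_i (u)_i\,[h_i(x)-Lh_i(x;y)]\ \Big|\ x\in S,\ Lh_i(x;y)\le0,\ i=1,\dots,m\Big\}.$$

Our multipliers are nonnegative, so their sign is opposite to that in [1].

For parameters $\mu_i>0$, the *penalty point* is the pair $(x,u)$ in which $x$ minimizes $f+\sum_i\mu_i (h_i)_+^4$ on $S$ and $(u)_i=4\mu_i h_i(x)_+^3$. This is the point that [1] passes to Robinson's method.

A solution is *regular* if the active gradients are linearly independent and both strict complementarity and the second order sufficient conditions hold. We use two published results.

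* For $C^2$ data, Robinson's method converges R-quadratically when started sufficiently near a regular solution and its multiplier, provided the nearest Kuhn-Tucker point of each subproblem is taken [8].
* For $C^\infty$ data and almost every $(v,w)$, every local solution of $\min\{f(x)-v'x\mid h_i(x)\le w_i,\ i=1,\dots,m\}$ is regular [10].

## 3) THE ALGORITHM

Every problem in this paper satisfies the following assumption.

**Assumption 1.**

i) $f$ is $C^1$, and there is $\nu>0$ with $(\nabla f(x)-\nabla f(y))'(x-y)\ge\nu\|x-y\|^2$ for all $x,y$.

ii) The functions $h_i$ are convex and $C^1$.

iii) Some $\hat x\in S$ satisfies $h_i(\hat x)<0$ for all $i$.

Then PR has a unique solution $\bar x$ and at least one multiplier $\bar u$. We write $x^\circ$ for the minimizer of $f$ on $S$.

The algorithm is that of [8], with no safeguards.

**Step 0:** Choose $x_0\in\mathbb R^n$ and $u_0\ge0$. Set $j=0$.

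**Step 1:** Let $x_{j+1}$ solve $LPH(x_j,u_j)$, and let $u_{j+1}$ be any multiplier of its linearized constraints. Increase $j$ by one and repeat.

The subproblem has a strongly convex objective and a polyhedral feasible set containing $\hat x$. Hence $x_{j+1}$ is unique and $u_{j+1}$ exists. They are characterized by feasibility, $u_{j+1}\ge0$, complementarity, and

$$\Big[\nabla f(x_{j+1})+\sum_i (u_j)_i\big(\nabla h_i(x_{j+1})-\nabla h_i(x_j)\big)+\sum_i (u_{j+1})_i\nabla h_i(x_j)\Big]'(x-x_{j+1})\ge0 \tag{1}$$

for all $x\in S$. When $S=\mathbb R^n$, this says that the bracket vanishes.

## 4) CONVERGENCE

In this section and the next we also make the following assumption.

**Assumption 2.** $h_i(x)=x'Qx+a_i'x+b_i$ for $i=1,\dots,m$, with a common symmetric positive semidefinite matrix $Q$.

Multiplying a constraint by a positive number only rescales its multiplier, so proportional Hessians are covered. Write $\langle v,w\rangle=v'Qw$ and $|v|=\langle v,v\rangle^{1/2}$, and put

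$$h=\max_i h_i,\qquad d_j=x_{j+1}-x_j,\qquad U_j=\sum_i (u_j)_i,\qquad \bar U=\sum_i(\bar u)_i,$$

$$\gamma_j=U_j(2U_{j+1}-U_j).$$

Three lemmas prepare the convergence theorem. They show that $\gamma_j/|d_j|^2$ grows geometrically once it is positive, while $\gamma_j$ is bounded above.

**Lemma 1.** For every $j\ge0$ we have $h(x_{j+1})\le|d_j|^2$, and for all $x\in S$,

$$\nabla f(x_{j+1})'(x-x_{j+1})+2U_j\langle d_j,x-x_{j+1}\rangle+U_{j+1}\big(h(x)-|x-x_j|^2\big)\ge0. \tag{2}$$

If $|d_j|=0$, then $(x_k,u_k)$ is a Kuhn-Tucker point of PR for every $k>j$.

*Proof:* The identity $Lh_i(x;x_j)=h_i(x)-|x-x_j|^2$ gives the first claim. By complementarity,

$$(u_{j+1})_i\nabla h_i(x_j)'(x-x_{j+1})=(u_{j+1})_i\,Lh_i(x;x_j),$$

so (1) implies (2).

If $|d_j|=0$, then $Qd_j=0$, and the Kuhn-Tucker conditions of the subproblem become those of PR. The point $x_{j+1}$ then solves the next subproblem as well. Thus $d_{j+1}=0$, and the argument repeats. ∎

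**Lemma 2.** For every $j\ge0$,

$$\gamma_{j+1}|d_j|^2\ \ge\ 4\gamma_j|d_{j+1}|^2+2\nu U_{j+1}\|d_{j+1}\|^2. \tag{3}$$

*Proof:* Apply (2) with index $j$ at $x_{j+2}$, and with index $j+1$ at $x_{j+1}$. Bounding the values of $h$ by Lemma 1 gives

$$\nabla f(x_{j+1})'d_{j+1}+2U_j\langle d_j,d_{j+1}\rangle+U_{j+1}\big(|d_{j+1}|^2-|d_j+d_{j+1}|^2\big)\ge0,$$

$$-\nabla f(x_{j+2})'d_{j+1}-2U_{j+1}|d_{j+1}|^2+U_{j+2}|d_j|^2\ge0.$$

Add these and put $\Delta=U_{j+1}-U_j$. By strong convexity,

$$(U_{j+2}-U_{j+1})|d_j|^2\ge2\Delta\langle d_j,d_{j+1}\rangle+2U_{j+1}|d_{j+1}|^2+\nu\|d_{j+1}\|^2.$$

Multiply by $2U_{j+1}$ and add $U_{j+1}^2|d_j|^2$ to both sides. The result is

$$\gamma_{j+1}|d_j|^2\ge|U_{j+1}d_j+2\Delta d_{j+1}|^2+4(U_{j+1}^2-\Delta^2)|d_{j+1}|^2+2\nu U_{j+1}\|d_{j+1}\|^2.$$

Since $U_{j+1}^2-\Delta^2=\gamma_j$, inequality (3) follows. ∎

**Lemma 3.** Put $w_j=x_j-\bar x$. For every $j\ge0$,

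$$\nu\|w_{j+1}\|^2\le-2U_j\langle d_j,w_{j+1}\rangle-U_{j+1}|w_j|^2+\bar U\big(|d_j|^2-|w_{j+1}|^2\big). \tag{4}$$

If $|d_j|>0$, then $\gamma_j\le\bar U^2$.

*Proof:* The constant sequence $(\bar x,\bar u)$ is a run of the algorithm. Apply (2) to that run at the point $x_{j+1}$, and use $h(x_{j+1})\le|d_j|^2$. This gives

$$\nabla f(\bar x)'w_{j+1}+\bar U\big(|d_j|^2-|w_{j+1}|^2\big)\ge0.$$

Adding (2) for the given run at $x=\bar x$, where $h(\bar x)\le0$, yields (4).

Now substitute $d_j=w_{j+1}-w_j$ in (4), multiply by $2U_j$, and complete the square:

$$(\bar U^2-\gamma_j)|w_j|^2\ge|2U_jw_{j+1}-(U_j-\bar U)w_j|^2+2\nu U_j\|w_{j+1}\|^2.$$

If $\gamma_j>\bar U^2$, then $U_j>0$, and this inequality forces $|w_j|=0$ and $w_{j+1}=0$. Hence $|d_j|=0$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $x_0$ and every $u_0\ge0$, the sequence $x_j$ converges to $\bar x$. The sequence $u_j$ is bounded, and its cluster points are multipliers of PR. If also $f$ is $C^2$ and $\bar x$ is regular, the convergence is R-quadratic.

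*Proof:* By Lemma 1 we may assume $|d_j|>0$ for all $j$. We first show that $|d_j|\to0$.

Suppose $\gamma_k>0$ for some $k$. By Lemmas 2 and 3,

$$\frac{\bar U^2}{|d_j|^2}\ge\frac{\gamma_j}{|d_j|^2}\ge4^{j-k}\frac{\gamma_k}{|d_k|^2}\qquad(j\ge k),$$

so $|d_j|\to0$.

Suppose instead that $\gamma_j\le0$ for all $j$. If $U_j>0$, then $U_{j+1}\le U_j/2$. If $U_j=0$, then $\gamma_j=0$, and (3) forces $U_{j+1}=0$. Thus $U_j\to0$.

Put $y_j=x_j-x^\circ$. Adding $\nabla f(x^\circ)'y_{j+1}\ge0$ to (2) at $x=x^\circ$ gives

$$\nu\|y_{j+1}\|^2\le2U_j\langle y_j-y_{j+1},y_{j+1}\rangle+U_{j+1}h(x^\circ)\le\tfrac12U_j|y_j|^2+U_{j+1}h(x^\circ).$$

Therefore $\|y_{j+1}\|^2\le\epsilon_j(1+\|y_j\|^2)$ with $\epsilon_j\to0$. Hence $y_j\to0$, and again $|d_j|\to0$.

Next we bound the multipliers. Put $s=-h(\hat x)>0$, $r_j=|\hat x-x_j|$ and $K=\|\nabla f(\hat x)\|^2/(4\nu)$. Strong convexity gives $\nabla f(x)'(\hat x-x)\le K$ for all $x$. By (2) at $\hat x$,

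$$U_{j+1}\le\frac{K+2U_j|d_j|r_j}{s+r_j^2}\le\frac Ks+\frac{|d_j|}{\sqrt s}\,U_j.$$

Since $|d_j|\to0$, the sequence $U_j$ is bounded.

By (4), $\nu\|w_{j+1}\|^2\le2U_j|d_j|\,|w_{j+1}|+\bar U|d_j|^2$, so $w_j\to0$. Passing to the limit in (1) and in the complementarity conditions shows that cluster points of $u_j$ are multipliers.

If $\bar x$ is regular, the multipliers of the subproblems are eventually unique, and they converge. The local theorem of [8] then applies. ∎

## 5) GLOBAL RATE OF CONVERGENCE

We now start the algorithm as in [1] and consider a single nonlinear constraint.

**Theorem 2.** Let Assumptions 1 and 2 hold with $m=1$. Let $(x_0,u_0)$ be the penalty point for any $\mu>0$, and suppose $h(x_0)>0$. Then every $u_j$ is positive, so the linearized constraint is active in every subproblem. Moreover,

$$|x_j-x_{j-1}|\le\frac{\bar u}{u_0}\sqrt{h(x_0)}\ \Big(\frac12\Big)^j\qquad(j\ge1). \tag{5}$$

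*Proof:* Optimality of $x_0$ gives $(\nabla f(x_0)+u_0\nabla h(x_0))'d_0\ge0$. Since $Lh(x_1;x_0)\le0$, we obtain

$$\nabla f(x_1)'d_0\ge\nabla f(x_0)'d_0\ge u_0h(x_0).$$

Now (2), with $j=0$ and $x=x_0$, gives $(u_1-u_0)h(x_0)\ge2u_0|d_0|^2$. Therefore

$$\gamma_0\,h(x_0)\ge4u_0^2|d_0|^2.$$

If $|d_j|>0$, then all earlier $|d_k|$ are positive by Lemma 1. Lemmas 2 and 3 give

$$\bar u^2\ge\gamma_j\ge4^{j+1}u_0^2|d_j|^2/h(x_0)>0.$$

This proves (5), and it shows that $u_{j+1}>0$.

If $|d_j|=0$, then $u_{j+1}$ is a multiplier of PR. Were it zero, $x^\circ$ would be feasible and hence equal to $x_0$, contrary to $h(x_0)>0$. ∎

The test in [1] measures the step in both $x$ and $u$. Inequality (5) concerns its primal part, in the seminorm of the constraint. It involves neither the dimension nor the curvature of $f$.

The next theorem shows that, for each $j$, some problem attains (5) within a factor of 5. The construction uses the classical cycle $1,-1$ of Newton's method for $\xi^2+3=0$.

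**Theorem 3.** For every $N\ge1$ there is a $C^\infty$ problem in two variables that satisfies the hypotheses of Theorem 2 for some $\mu$, with $Q=I$, and for which

$$\bar u/u_0\le2^{N+2},\qquad |x_j-x_{j-1}|\ge0.9\sqrt{h(x_0)}\quad(1\le j\le N).$$

Consequently, $(1/2)^j$ in (5) cannot be replaced by $C\lambda^j$ with absolute constants $C$ and $\lambda<1/2$.

*Proof:* Take $S=\mathbb R^2$ and $h(\xi,\eta)=\xi^2+(\eta-2)^2-1$. For small $\tau\ge0$, put $g(\xi)=-2\xi+\tau(\xi-1)^2$ and $\eta_j=\tau j$.

Start with $\xi_0=1$, $u_0=1$, $s_0=4$, and write $x_j=(\xi_j,\eta_j)$. For $j<N$ define $\xi_{j+1}$, $u_{j+1}$, $s_{j+1}$ in turn by

$$Lh(x_{j+1};x_j)=0,$$

$$g'(\xi_{j+1})+2u_j(\xi_{j+1}-\xi_j)+2u_{j+1}\xi_j=0,$$

$$s_{j+1}=2u_{j+1}(2-\eta_j)-2\tau u_j.$$

At $\tau=0$ the solution is

$$\xi_j=(-1)^j,\qquad u_j=u_j^0:=\frac{2^{j+2}-(-1)^j}{3},\qquad s_j=4u_j^0.$$

It depends continuously on $\tau$. Fix $\tau>0$ so small that:

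* the $u_j$ are positive and the $s_j$ are strictly increasing;
* every step has length at least $1.8$;
* $\eta_N<1$, $s_N<4u_N^0+1$, and $-3\le g'\le0$ on $[-1,1]$.

Choose a smooth strongly convex function $\phi$ with $\phi'(\eta_j)=s_j$ for $j\le N$ and $\phi'(3)=4u_N^0+1$. Put $f=g(\xi)+\phi(\eta)$.

Then $h(x_0)=4$ and $\nabla f(x_0)=-\nabla h(x_0)$, so $(x_0,u_0)$ is the penalty point for $\mu=1/256$. By (1), the pairs $(x_j,u_j)$ are the iterates of the algorithm.

The solution lies on the circle $h=0$, where $\|\nabla h\|=2$. Hence

$$\bar u=\tfrac12\|\nabla f(\bar x)\|\le\tfrac12\big(3+4u_N^0+1\big)\le2^{N+2}.\qquad∎$$

## 6) FAILURE OF CONVERGENCE

We now drop Assumption 2. From here on $S=\mathbb R^n$ and all functions are $C^\infty$.

Start the algorithm at $(x^\circ,0)$. We say that PR has a *trap of length* $\ell$ if $x_1\ne x^\circ$ and the first $\ell$ subproblems have these properties:

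* In each, at most one linearized constraint is active at the solution, and an active one has a positive multiplier.
* In the last two, no constraint is active.

Then $u_{\ell-1}=u_\ell=0$, so $x_\ell=x^\circ$ and the sequence is periodic.

**Lemma 4.** Suppose PR has a trap of length $\ell$.

i) Every starting point sufficiently near $(x^\circ,0)$ reaches it in $\ell$ steps and then cycles. This includes all penalty points with sufficiently small parameters.

ii) A trap persists when sufficiently small affine functions are added to $f$ and the $h_i$. Some arbitrarily small change of this kind makes the solution regular.

iii) Given $K$, replace $f$ by $\Lambda f$ with $\Lambda$ sufficiently large. Then the algorithm of [1] minimizes more than $K$ penalty functions, whatever its tolerances $\alpha$ and $\beta$.

*Proof:* An active linearized constraint is negative at $\hat x$, so its gradient is nonzero. The objective of each subproblem has a positive definite Hessian. By the implicit function theorem, the solution and multiplier vary continuously, with the same active set, under small changes of $(x_j,u_j)$ and of the affine terms.

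Applying this $\ell$ times proves the first claims of (i) and (ii). The second claim of (ii) follows from [10]. A penalty point $(x,u)$ satisfies

$$\tfrac\nu2\|x-x^\circ\|^2\le f(x)-f(x^\circ)\le\sum_i\mu_ih_i(x^\circ)_+^4,$$

so it tends to $(x^\circ,0)$ as the parameters tend to zero. This completes (i).

For (iii), multiplying $f$ by $\Lambda$ has the same effect as dividing the $\mu_i$ by $\Lambda$, apart from rescaling the multipliers. The first $K$ penalty functions in [1] have $\mu_i\le10^{K-1}$. For large $\Lambda$, part (i) therefore applies to all of them.

A Kuhn-Tucker point of an equality constrained subproblem of [1] that passes the sign tests is a Kuhn-Tucker point of $LPH$, which here is unique. So, until it restarts, that algorithm follows the cycling sequence. This sequence cannot pass the halving test forever. ∎

We also need a standard interpolation fact; compare [11].

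**Lemma 5.** Suppose finitely many triples $(x_j,f_j,g_j)$ satisfy $f_j>f_k+g_k'(x_j-x_k)$ for all $j\ne k$. Then some strongly convex $C^\infty$ function has gradient $g_j$ at $x_j$ for every $j$.

*Proof:* For small $\tau>0$, the strongly convex function

$$\max_k\{f_k+g_k'(x-x_k)+\tau\|x-x_k\|^2\}$$

equals its $j$-th term near $x_j$. Convolve it with an even mollifier of small support. This preserves strong convexity, and near each $x_j$ it changes the function only by a constant. ∎

The first example has a Hessian that is almost constant. Its long run of steps shrinks by a ratio slightly above 1/2, while its multipliers shrink faster and eventually vanish.

**Theorem 4.** For every $\varepsilon\in(0,1)$ there is a $C^\infty$ problem with $n=2$ and $m=1$ that satisfies Assumption 1, has a trap, and has $\|\nabla^2h(x)-2I\|\le\varepsilon$ for all $x$. Its feasible set is a disk and its solution is regular.

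*Proof:* Fix $\rho\in(0.5,0.6)$, an integer $N\ge2$, and numbers $2>p_1>\dots>p_{N+1}=1$. Put $p_0=0$ and $\sigma=(1-\rho)^{-1}-2$. Define positive numbers $v_N,\dots,v_1$ by

$$v_N=\frac2{1+\rho},\qquad(1-\rho)v_j=\frac{v_{j+1}}\rho+p_{j+1}, \tag{6}$$

and define $R>0$ by

$$v_1=\frac{p_1R\,(R+\sqrt{R^2+3})}{6(1-\rho)}. \tag{7}$$

Let

$$\xi_0=R-\sqrt{R^2+3}<0,\qquad\xi_j=R\rho^{j-1}\quad(1\le j\le N),\qquad\xi_{N+1}=\xi_N/4.$$

By (6), $v_1\ge(\rho(1-\rho))^{1-N}$. By (7), $v_1\le2R^2+2$. Therefore

$$\xi_N^2\ge\frac12\Big(\frac\rho{1-\rho}\Big)^{N-1}-1,$$

which tends to infinity with $N$.

Let $\chi$ be a smooth function supported in $(0.9,1.1)$ and equal to 1 near 1. Put

$$\psi(\xi)=\xi^2+3+\sum_{j=1}^N\chi(\xi/\xi_j)\big[\sigma\xi_j(\xi-\xi_j)-3\big],\qquad h(\xi,\eta)=\psi(\xi)+\eta^2-4\eta.$$

The terms of the sum have disjoint supports. Hence $\psi''$ differs from 2 by at most $C(\sigma+\xi_N^{-2})$, where $C$ depends only on $\chi$. Choose $\rho$ close to 1/2, and then $N$ large, so that this is at most $\varepsilon$ and $\xi_N\ge8$.

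Then $\psi$ is convex and equals $\xi^2+3$ for $\xi\le2$. The feasible set is thus the unit disk about $(0,2)$.

For $1\le j\le N$ we have $\psi(\xi_j)=\xi_j^2$ and $\psi'(\xi_j)=\xi_j/(1-\rho)$, so the tangent at $\xi_j$ vanishes at $\rho\xi_j$. The tangent at $\xi_0$ vanishes at $R$. With $x_j=(\xi_j,0)$, it follows that

$$Lh(x_{j+1};x_j)=0\quad(0\le j<N),\qquad Lh(x_{N+1};x_N)<0,$$

$$Lh(x_0;x_{N+1})=3-\xi_{N+1}^2+2\xi_{N+1}\xi_0<0.$$

Put $u_0=u_{N+1}=0$, and $u_j=v_j/\psi'(\xi_j)>0$ for $1\le j\le N$. Equations (6) and (7) say exactly that

$$p_{j+1}+u_j\big(\psi'(\xi_{j+1})-\psi'(\xi_j)\big)+u_{j+1}\psi'(\xi_j)=0\qquad(0\le j\le N).$$

Hence (1) holds around the cycle $x_0,\dots,x_{N+1},x_0$, provided $\nabla f(x_j)=(p_j,4u_j)$ for each $j$.

The $p_j$ increase strictly with the $\xi_j$, so they are the slopes of a strictly convex function of $\xi$. Take its values as the $f_j$. All the $x_j$ have $\eta=0$, so Lemma 5 supplies the required $f$.

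This gives a trap of length $N+2$. The minimizer $x_0$ of $f$ is infeasible, so the constraint is active at the solution with a positive multiplier. The solution is therefore regular. ∎

The second example has constant Hessians that are almost equal. We first reduce its construction to a system of inequalities. Write $M[v]=v'Mv$, and read indices modulo $N+2$.

**Lemma 6.** Let $x_0,\dots,x_{N+1}\in\mathbb R^n$ with $n\ge N+1$. For $1\le k\le N$ let $H_k=u_kM_k$, where $u_k$ is a positive number and $M_k$ is positive definite. Put $u_0=u_{N+1}=0$ and $H_0=H_{N+1}=0$. Suppose there are numbers $f_j$ such that, for all $j\ne k$,

$$E_{kj}:=f_j-f_k+2(x_k-x_{k-1})'H_{k-1}(x_j-x_k)+H_k[x_j-x_{j-1}]-H_k[x_j-x_{k-1}]>0.$$

Then some problem in $n+1$ variables, with $N$ quadratic constraints whose Hessians are $2\,\mathrm{diag}(M_k,1)$, satisfies Assumption 1 and has a trap.

*Proof:* The inequalities are strict, so we may move the points slightly to make them affinely independent. For small $\tau>0$ we can then choose quadratics $h_k$ with Hessians $2M_k$ such that

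$$h_k(x_k)=M_k[x_k-x_{k-1}],\qquad h_k(x_j)=M_k[x_j-x_{j-1}]-\tau\quad(j\ne k).$$

Thus $Lh_k(x_j;x_{j-1})$ is zero for $j=k$ and equals $-\tau$ otherwise. Put

$$g_k=-2H_{k-1}(x_k-x_{k-1})-u_k\nabla h_k(x_{k-1}),$$

omitting the last term when $u_k=0$. In particular $g_0=0$.

Since $\nabla h_k(x_{k-1})'(x_j-x_k)=h_k(x_j)-M_k[x_j-x_{k-1}]$, we have

$$f_j-f_k-g_k'(x_j-x_k)=E_{kj}-\tau u_k>0\qquad(j\ne k).$$

Introduce a further variable $y$ and add $y^2-Ky$ to every $h_k$. For large $K$ the point $(x_0,1)$ is strictly feasible. By Lemma 5 there is an objective with gradient $(g_k,Ku_k)$ at $(x_k,0)$ for each $k$.

Condition (1) now holds around the cycle. For $1\le k\le N$, only constraint $k$ is active in the step to $x_k$, and its multiplier is $u_k$. No constraint is active in the last two steps. ∎

**Theorem 5.** For every $\varepsilon>0$ there is a $C^\infty$ problem that satisfies Assumption 1, has a regular solution and a trap, and whose constraints are quadratics with $\|\nabla^2h_k-2I\|\le\varepsilon$. The numbers of variables and constraints depend on $\varepsilon$.

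*Proof:* We construct data for Lemma 6. Regularity is then obtained from Lemma 4(ii), which leaves the Hessians unchanged.

*The data.* Fix $\theta=\min\{0.1,\varepsilon/15\}$. Let $L$ be large and $N=2L+2$. Put

$$\theta_k=\theta\min\{1,5^{k-L}\}\quad(1\le k\le2L),\qquad\theta_{N-1}=\theta_N=\theta_{N+1}=0.$$

Let $\delta_1=0$, and $\delta_k=\frac32\max\{\theta_{k-1},\theta_k\}^2$ for $2\le k\le N+1$.

Let $e_0,\dots,e_{N+1}$ be an orthonormal basis of $\mathbb R^{N+2}$. Put $M_k=I$ if $\delta_k=0$, and otherwise

$$M_k=I-\frac{\delta_k}{\theta_{k-1}}\big(e_0e_{k-1}'+e_{k-1}e_0'\big).$$

Then $\|M_k-I\|\le7.5\,\theta$, which gives positive definiteness and the required bound on the Hessians.

Set $\xi_{N+1}=10$. For $k=N+1,\dots,2$, let $\xi_{k-1}$ be the positive root of

$$(1+\theta_{k-1}^2)\,\xi_{k-1}^2-2\xi_{k-1}\xi_k=1. \tag{8}$$

All these numbers are at least 10, and

$$\rho_k:=\xi_k/\xi_{k-1}=\tfrac12\big(1+\theta_{k-1}^2-\xi_{k-1}^{-2}\big)\in[0.49,\,0.51].$$

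Put $\xi_0=0$, $x_0=0$, and $x_k=\xi_k(e_0+\theta_ke_k)$ for $k\ge1$.

Let $G(\xi)=2\xi+\exp(-\xi)$. It is strictly convex, with $1\le G'\le2$ on $[0,\infty)$. Starting from $u_{N+1}=0$, define $u_N,\dots,u_1>0$ by

$$(1-\rho_k)u_{k-1}=(1-\delta_k)u_k+\frac{G'(\xi_k)}{2\xi_{k-1}}. \tag{9}$$

Finally, put $f_1=G(\xi_1)+\frac34u_1$, and $f_j=G(\xi_j)$ for $j\ne1$.

*Estimates.* By (9), $u_N\xi_N\ge0.98$ and $u_{k-1}\xi_{k-1}\ge3.9\,u_k\xi_k$. Hence $u_k\xi_{k-1}\ge7$ for $2\le k\le N-1$. Using (9) again,

$$u_k\le0.52\,u_{k-1}\quad(2\le k\le N+1),\qquad u_k\ge0.42\,u_{k-1}\quad(2\le k\le N-1). \tag{10}$$

For $2\le k\le N$, equation (9) also gives

$$\log\frac{u_{k-1}/\xi_{k-1}}{u_k/\xi_k}\ \ge\ \log(1-\delta_k)+\log\frac{\rho_k}{1-\rho_k}\ \ge\ -1.6\max\{\theta_{k-1},\theta_k\}^2+2\theta_{k-1}^2-3\xi_{k-1}^{-2}.$$

The sum of the squared maxima exceeds $\sum\theta_{k-1}^2$ by at most $\theta^2$, and $\sum\xi_{k-1}^{-2}<0.01$. Summing over $k$ therefore gives

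$$\log(u_1/\xi_1)\ge\log(u_N/\xi_N)+0.4L\theta^2-1.$$

The numbers $u_N$ and $\xi_N$ do not depend on $L$. Also $\xi_1\le10\,(0.49)^{-2L-2}$ and $5(0.49)^2>1$. Thus

$$u_1/\xi_1\to\infty,\qquad\theta_2\xi_1\to0\qquad(L\to\infty). \tag{11}$$

*The inequalities.* For $k=0$ we have $E_{0j}=f_j-f_0>0$. For $k\ge1$, expansion gives

$$E_{kj}=f_j-f_k+r_k'(x_j-x_k)+u_k(Y_{kj}-Y_{kk}),$$

where

$$r_k=2H_{k-1}(x_k-x_{k-1})+2H_kx_{k-1},\qquad Y_{kj}=x_{j-1}'M_k(x_{j-1}-2x_j).$$

The identity part of $M_k$ contributes to $Y_{kj}$ the amount $c_j$, where $c_0=100$, $c_1=0$, and $c_j=1$ for $j\ge2$ by (8).

For $k=1$ we have $r_1=0$ and $M_1=I$. Hence $E_{1j}\ge\frac14u_1-G(\xi_1)$, which is positive for large $L$ by (11).

Now let $k\ge2$. By (9), $e_0'r_k=-G'(\xi_k)$. The other components of $r_k$ lie along $e_k$, $e_{k-1}$ and, if $k\ge3$, $e_{k-2}$. The off-diagonal part of $M_k$ contributes $-2\delta_k\xi_{k-1}(\xi_{k-1}-\xi_k)$ to $Y_{kk}$ and $2\delta_k\xi_{k-2}\xi_{k-1}$ to $Y_{k,k-1}$. It contributes nothing to the other $Y_{kj}$.

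Collecting terms,

$$E_{kj}=\big[G(\xi_j)-G(\xi_k)-G'(\xi_k)(\xi_j-\xi_k)\big]+\big[f_j-G(\xi_j)+u_k(c_j-1)\big]+T_{kj}-T_{kk}, \tag{12}$$

where

$$T_{kk}=2\xi_{k-1}^2\big[u_{k-1}\rho_k^2\theta_k^2-u_k\delta_k(1-\rho_k)\big],$$

$$T_{k,k-1}=2\xi_{k-1}^2\big[u_k\delta_k(\xi_{k-2}/\xi_{k-1}-1)-(u_{k-1}-u_k)\theta_{k-1}^2\big],$$

$$T_{k,k-2}=2u_{k-1}\delta_{k-1}\xi_{k-2}(\xi_{k-1}-\xi_k)\ge0,$$

and all other $T_{kj}$ vanish.

The first bracket in (12) is positive by strict convexity. The second is nonnegative, and for $j=1$ it is at least $0.23\,u_1$ by (10).

For $k\ge N$, both $T_{kk}$ and $T_{k,k-1}$ are zero. For $2\le k\le N-1$, (10) gives $T_{kk}\le0$, because

$$0.51^2<0.42\cdot1.5\cdot0.49.$$

For $3\le k\le N-1$ we have $\xi_{k-2}/\xi_{k-1}-1\ge0.96$. Then (10) gives $T_{k,k-1}\ge0$, because

$$0.42\cdot1.5\cdot0.96>0.58.$$

Only the pair $(k,j)=(2,1)$ remains. There $T_{21}\ge-3u_1(\theta_2\xi_1)^2$, which exceeds $-0.23\,u_1$ for large $L$ by (11).

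Thus every $E_{kj}$ is positive, and Lemma 6 applies. ∎

The objectives in Theorems 4 and 5 are produced by interpolation and need not be quadratic. We do not know whether traps exist for every $\varepsilon$ with a quadratic objective, or with a fixed number of quadratic constraints.

## 7) COMPUTATIONAL RESULTS

If the Hessians need not be close to each other, two quadratic constraints and a quadratic objective suffice. Consider the planar projection problem

$$\min\ \xi^2+\eta^2$$

subject to

$$h_1=(\xi-5\eta)^2-7\xi-3\eta+58\le0,\qquad h_2=9\xi^2-178\xi+156\eta+649\le0.$$

At $(9,1.4)$ the constraint values are $-5.2$ and $-5.6$, so Assumption 1 holds.

Table 1 lists the iterates from $(x^\circ,0)$. All entries are exact. Substituting consecutive rows in (1) verifies stationarity, and the last two columns verify feasibility and complementarity.

| $j$ | $x_j$ | $u_j$ | $\nabla h_1(x_j)$ | $\nabla h_2(x_j)$ | $Lh_1(x_j;x_{j-1})$ | $Lh_2(x_j;x_{j-1})$ |
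|---|---|---|---|---|---|---|
| 0 | (0, 0) | (0, 0) | (−7, −3) | (−178, 156) | | |
| 1 | (7, 3) | (2, 0) | (−23, 77) | (−52, 156) | 0 | −129 |
| 2 | (10, 2) | (0, 1) | (−7, −3) | (2, 156) | −82 | 0 |
| 3 | (9, 0) | (0, 0) | (11, −93) | (−16, 156) | −5 | −233 |
| 4 | (0, 0) | (0, 0) | (−7, −3) | (−178, 156) | −23 | −80 |

Table 1. A TRAP OF LENGTH FOUR

Lemma 4 applies to this problem. Since the data are quadratic, Table 1 is also a stable cycle of sequential quadratic programming with exact Hessians and unit steps.

## REFERENCES

[1] Best, M.J., Bräuninger, J., Ritter, K. and Robinson, S.M., "A globally and quadratically convergent algorithm for general nonlinear programming problems", Technical Summary Report 1973, Mathematics Research Center, University of Wisconsin-Madison, 1979.

[2] Friedlander, M.P. and Saunders, M.A., "A globally convergent linearly constrained Lagrangian method for nonlinear optimization", SIAM Journal on Optimization, 15, 2005, pp. 863-897.

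[3] Goujaud, B., Dieuleveut, A. and Taylor, A., "Counter-examples in first-order optimization: a constructive approach", IEEE Control Systems Letters, 7, 2023.

[4] Hager, W.W. and Park, S., "Global convergence of SSM for minimizing a quadratic over a sphere", Mathematics of Computation, 74, 2005, pp. 1413-1423.

[5] Izmailov, A.F. and Solodov, M.V., "Inexact Josephy-Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization", Computational Optimization and Applications, 46, 2010, pp. 347-368.

[6] Moré, J.J. and Sorensen, D.C., "Computing a trust region step", SIAM Journal on Scientific and Statistical Computing, 4, 1983, pp. 553-572.

[7] Murtagh, B.A. and Saunders, M.A., "A projected Lagrangian algorithm and its implementation for sparse nonlinear constraints", Mathematical Programming Study, 16, 1982, pp. 84-117.

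[8] Robinson, S.M., "A quadratically-convergent algorithm for general nonlinear programming problems", Mathematical Programming, 3, 1972, pp. 145-156.

[9] Rosen, J.B., "Two-phase algorithm for nonlinear constraint problems", Technical Report 77-8, Computer Science Department, University of Minnesota, 1977.

[10] Spingarn, J.E. and Rockafellar, R.T., "The generic nature of optimality conditions in nonlinear programming", Mathematics of Operations Research, 4, 1979, pp. 425-430.

[11] Taylor, A.B., Hendrickx, J.M. and Glineur, F., "Smooth strongly convex interpolation and exact worst-case performance of first-order methods", Mathematical Programming, 161, 2017, pp. 307-345.

[12] Uskov, E.I., "On the attraction of Newton's method to critical Lagrange multipliers", Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki, 53, 2013, pp. 1272-1286.
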